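# Multiscale Perturbations for Unconstrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobsen et al. (2026) reduce unconstrained Bandit Linear Optimization (uBLO) to online linear optimization through an unbiased loss estimator with second moment $O(d)$. We determine how far this dimension dependence can be improved. The order $d$ is optimal when the losses range over the whole Euclidean ball. For estimators that are linear in the observation, it is optimal even on 1-sparse losses. We show that a perturbation with many scales, decoded nonlinearly, breaks this second barrier.

For $k$-sparse losses with arbitrary real entries and changing supports, the optimal second moment in high dimension is $\Theta(k^2)$. The minimax regret against adaptive losses is $\Theta\big(\|u\|\sqrt{kT\min\{k,\log T\}}\big)$, plus the usual cost of adapting to $\|u\|$, and does not depend on $d$. For losses bounded in $\ell_q$ with $1\le q<2$, the corresponding rates are $\Theta(d/\log d)$ and $\Theta\big(\|u\|\sqrt{dT/\log d}\big)$. In both cases our upper and lower bounds match up to constants.

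## 1 Introduction

In Bandit Linear Optimization, a learner plays $w_t$, an adversary simultaneously chooses a loss $\ell_t$, and the learner observes only $y_t=\langle\ell_t,w_t\rangle$. Performance is measured by the regret
$$R_T(u)=\sum_{t=1}^T\langle \ell_t,w_t-u\rangle .$$
In the unconstrained problem, actions and comparators range over $\mathbb R^d$. The goal is a bound that scales with $\|u\|$ while $R_T(0)$ stays below a budget $\epsilon$.

Jacobsen et al. (2026) approach this problem by perturbing the iterates of a full-information algorithm. Their method, PABLO, produces unbiased loss estimates with second moment at most $2d\|\ell_t\|^2$, which leads to regret of order $\|u\|\sqrt{dT}$ up to logarithms. Their lower bound on the unit ball uses dense Gaussian noise. In a remark closing their Appendix F, they note that a simpler adversary, which charges one random coordinate per round, yields only $\sqrt T$.

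Yet PABLO's estimator has second moment at least $d$ against that simpler adversary too. So either sparse losses admit a better lower bound, or the estimator discards information. We show that the estimator discards information, and we determine how much of it can be recovered.

The losses lie in a known class $\mathcal L$, which will be one of
$$\mathcal S_k=\{\ell:\|\ell\|_2\le1,\ |\operatorname{supp}\ell|\le k\},\qquad \mathcal B_q=\{\ell:\|\ell\|_q\le1\}.$$
The adversary may randomize and react to past actions. The comparator is fixed before play and may be dense. This is the partially oblivious setting of Jacobsen et al. (2026, Remark 3.2). As in that work, feedback is exact. We consider only learners whose incurred losses are integrable, so that expected regret is defined.

**Notation.** Unmarked norms are Euclidean, and $e_1,\dots,e_d$ is the standard basis. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that in statements about $\mathcal B_q$ they may depend on $q$. We write $\asymp$ for equality up to such constants. For $d,T\ge3$ we define the *effective dimension*
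$$D(\mathcal S_k)=k\min\{k,\log T\},\qquad D(\mathcal B_q)=d/\log d\quad(1\le q<2).$$

### 1.1 Related Works

The standard estimators for linear bandits multiply the observation by a vector chosen before the observation is made (Flaxman et al., 2005; Dani et al., 2007; Abernethy et al., 2008; Bubeck et al., 2012). Work on uBLO uses estimators of the same form (van der Hoeven et al., 2020; Rumi et al., 2026; Jacobsen et al., 2026). Mayo (2026) damps large observations nonlinearly to obtain $\widetilde O(\sqrt{dT})$ regret with high probability on the unit ball. To our knowledge, $\sqrt{dT}$ was the best bound against Euclidean comparators in this setting for each of our classes, including $\mathcal S_1$.

Sparse losses have been studied in multi-armed bandits (Kwon and Perchet, 2016). There, Bubeck et al. (2018) obtain $O(\sqrt{kT\log d}+d\log T)$ regret against a single coordinate. Carpentier and Munos (2012) study stochastic linear bandits with a fixed sparse parameter. In our problem both the comparator and the cumulative loss can be dense.

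Several ingredients of our proofs have precedents.

- Geometrically spaced weights are a folklore way to pack discrete values into one number. Indyk et al. (2011) use precise linear measurements to locate a dominant coordinate. Here the entries are arbitrary reals and each vector is measured once, so it cannot be recovered.
- Our extrapolation in the sampling rate is a form of Richardson extrapolation. Related inversions appear in population recovery (Moitra and Saks, 2013).
- We use Markov's inequality as in the degree–sensitivity argument of Nisan and Szegedy (1994).
- Our adversary subtracts the learner's posterior mean, much as the insider does in the model of Kyle (1985).

### 1.2 Contributions

**Dimension-free regret for sparse losses.** We construct an exactly unbiased estimator on $\mathcal S_k$ whose norm and second moment are both $O(k^2)$. It gives static and dynamic regret bounds without $d$, and it also applies on the unit ball.

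**A logarithmic gain without exact sparsity.** For every $1\le q<2$, we construct an exactly unbiased estimator on $\mathcal B_q$ with second moment $O(d/\log d)$.

**Matching lower bounds.** We prove that both estimators are optimal, and that the minimax regret is of order
$$\|u\|\sqrt{T\big(D(\mathcal L)+\log(\|u\|\sqrt T/\epsilon)\big)}$$
in the parameter ranges of Theorem 4.3. In particular, the factor $\min\{k,\log T\}$ is necessary. The unconstrained lower bounds use adaptive losses. On the unit ball, i.i.d. losses suffice.

## 2 Perturbation with nonlinear decoding

An *estimator* draws a random seed, which determines a *probe* $s\in\mathbb R^d$. It observes $y=\langle\ell,s\rangle$ and outputs a function $\hat\ell$ of the seed and $y$. We call it a *$(V,\beta)$-estimator on $\mathcal L$* if
$$\mathbb E\|\hat\ell\|^2\le V\quad\text{and}\quad\|\mathbb E\hat\ell-\ell\|\le\beta\qquad\text{for all }\ell\in\mathcal L .$$
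Let $\mathsf V(\mathcal L)$ be the infimum of $V$ over $(V,0)$-estimators.

An estimator is *linear* if $\hat\ell=yv$ for a vector $v$ determined by the seed. PABLO's estimator is linear for every choice of its perturbation matrix, so the following barrier applies to it.

**Proposition 2.1.** *If a linear estimator is unbiased on $\{e_1,\dots,e_d\}$, then its second moment, averaged over these losses, is at least $d$.*

*Proof.* Unbiasedness means $\mathbb E[vs^\top]=I_d$. The average second moment is $\frac1d\mathbb E[\|v\|^2\|s\|^2]\ge\frac1d(\mathbb E\langle v,s\rangle)^2=d$. ∎

To pass this barrier we give each coordinate its own scale. The order of magnitude of $y$ then indicates which coordinate produced it. Write $\operatorname{cut}(v)=v\,\mathbb 1\{|v|\le1\}$.

> **Algorithm 1: estimator for sparse losses**
>
> **Input:** an integer $m\ge1$ and $a\in(0,1/2]$. Set $N=2m-1$ and $\tau_j=\frac{(2j-1)\pi}{2N}$.
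>
> 1. Draw $j\in\{1,\dots,2N\}$ with probability $1/(4N^2\sin^2(\tau_j/2))$.
> 2. Set $p=a\sin^2\tau_j$ and $h=(-1)^{j+1}N\sin\tau_j$.
> 3. Draw independent $b_i\sim\mathrm{Bernoulli}(p)$ and uniform signs $\varsigma_i$ for $i\le d$.
> 4. Use the probe $s_i=b_i\varsigma_i2^{-i}$ and observe $y$.
> 5. Output $\hat\ell_i=(h/p)\,b_i\operatorname{cut}(\varsigma_i2^iy)$.

**Properties.** Coordinate $i$ is read correctly when it is the only selected coordinate in the support of $\ell$. Otherwise the other selected coordinates interfere. Sparsity makes the mean reading a polynomial of degree less than $k$ in $p$. The weight $h$ extrapolates this polynomial to $p=0$, where there is no interference.

**Proposition 2.2.** *On $\mathcal S_k$, Algorithm 1 has the following guarantees.*

1. *With $m=k$ and $a=1/2$, it is a $(192k^2,0)$-estimator, and $\|\hat\ell\|\le16k^2$.*
2. *With $m<k$ and $a=m/(32k)$, it is a $(Ckm,\sqrt k\,2^{1-m})$-estimator, and $\|\hat\ell\|\le Ckm$.*

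On $\mathcal B_q$, small dense noise hides all but $O(\log d)$ scales. For $q<2$ we can still use a constant fraction of those scales at once. We place about $2^{\alpha j}$ coordinates at scale $2^{-j}$, with $q<\alpha<2$. Finer scales then interfere little because $\alpha<2$, and coarser scales interfere rarely because $\alpha>q$.

**Proposition 2.3.** *For $1\le q<2$, there is a $(Cd/\log d,\,0)$-estimator on $\mathcal B_q$.*

These two propositions are proved in Appendices A and B.

### 2.1 From Estimators to Expected Regret

In an unconstrained domain, a probe can be shrunk without losing information. Combining this fact with the scale/direction decomposition (Cutkosky and Orabona, 2018; van der Hoeven et al., 2020) gives the following reduction, proved in Appendix C.

**Proposition 2.4.** *Suppose $\mathcal L\subseteq\mathcal B_2$ has a $(V,\beta)$-estimator. For every $\epsilon>0$ there is a learner with $R_T(0)\le\epsilon$ almost surely and, for all $u\in\mathbb R^d$,*
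$$\mathbb E R_T(u)\le\epsilon+\|u\|\Big(\sqrt{2VT}+2\beta T+C\sqrt{T\log(e+\|u\|\sqrt T/\epsilon)}\Big).$$

## 3 Improved expected regret bounds

### 3.1 Static Regret

**Theorem 3.1.** *Let $\mathcal L=\mathcal S_k$, or $\mathcal L=\mathcal B_q$ with $1\le q<2$. There is a learner with $R_T(0)\le\epsilon$ almost surely and, for all $u\in\mathbb R^d$,*
$$\mathbb E R_T(u)\le\epsilon+C\|u\|\sqrt{T\big(D(\mathcal L)+\log(e+\|u\|\sqrt T/\epsilon)\big)}.$$

*Proof.* For $\mathcal B_q$, combine Propositions 2.3 and 2.4. For $\mathcal S_k$ with $k>T$, always playing $0$ suffices. For $k\le T$, use Proposition 2.2 with $m=\min\{k,\lceil\log_2(kT)\rceil\}$. This gives $V\le CD(\mathcal S_k)$ and $\beta\le2/T$, and Proposition 2.4 applies. ∎

### 3.2 Dynamic Regret and the Unit Ball

The sparse estimator is uniformly bounded, so it can also be passed to algorithms that require bounded gradients. For a comparator sequence, let $R_T(u_{1:T})=\sum_t\langle\ell_t,w_t-u_t\rangle$, $M=\max_t\|u_t\|$ and $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$.

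**Theorem 3.2.** *Suppose the losses lie in $\mathcal S_k$.*

1. *There is an unconstrained learner that, without knowing $M$ or $P_T$, guarantees for every fixed comparator sequence*
$$\mathbb E R_T(u_{1:T})=\widetilde O\Big(\epsilon+k\sqrt{(M^2+MP_T)T}+k^2(M+P_T)\Big).$$
*The hidden logarithms do not involve $d$.*
2. *There is a learner playing in the unit ball with $\mathbb E R_T(u)\le C\sqrt{D(\mathcal S_k)\,T\log T}$ for all $\|u\|\le1$.*

The proof is in Appendix C.

**Comparison with existing work.** Part 1 replaces $d$ by $k^2$ in the worst-case form of Theorem 3.3 of Jacobsen et al. (2026). Part 2 explains the remark in their Appendix F. No 1-sparse adversary can force more than $O(\sqrt{T\log T})$ regret on the unit ball, however it randomizes the nonzero entry.

## 4 Matching lower bounds

For a signed measure $\nu$ on $\mathbb R^d$, let $\nu^x$ be its image under $\ell\mapsto\langle\ell,x\rangle$. Given a reference probability measure $\mu$, put
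$$\chi_x(\nu)=\|d\nu^x/d\mu^x\|_{L^2(\mu^x)}.$$
This measures how well the action $x$ detects a change of $\mu$ in the direction $\nu$.

An *$(n,I,B)$-family on $\mathcal L$* consists of a centered probability measure $\mu$ on $\mathcal L$ and signed measures $\nu_1,\dots,\nu_n$, with densities in $L^2(\mu)$, such that
$$\nu_i(\mathcal L)=0,\qquad\int\ell\,d\nu_i=e_i,\qquad\sup_x\sum_{i=1}^n\chi_x(\nu_i)^2\le I,\qquad\sum_{i=1}^n|\nu_i|\le B\mu .$$
When $B=\infty$, the last condition is dropped.

**Proposition 4.1.** *Suppose $\mathcal L$ carries an $(n,I,B)$-family. Then $\mathsf V(\mathcal L)\ge n^2/I$. Moreover, for every $M>0$ and every unconstrained learner, there are an adversary and a fixed $u$ with $\|u\|=M$ such that*
$$\mathbb E R_T(u)\ge cM\min\big\{n\sqrt{T/I},\ \sqrt n\,T/B\big\}.$$
*For learners restricted to the unit ball, the same bound holds with $M=1$ and i.i.d. losses.*

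**Proposition 4.2.** *The following families exist.*

1. *A $(d,\pi^2d,\infty)$-family on $\mathcal B_2$.*
2. *For all $d\ge1$ and $0<\gamma\le1$, a $(d,\,16d\log(ed/\gamma),\,4d)$-family on the vectors of $\mathcal B_1$ within $\ell_1$-distance $\gamma$ of $\mathcal S_1$.*
3. *For $1\le m<k$ and $n=k^8\le d$, an $(n,\,Cn^2/(mk),\,16n3^m)$-family on $\mathcal S_k$.*

Part 3 is the main construction. Each loss has one signal coordinate and up to $k-1$ small decoys. A decoy hides the signal when the probe weights it much more heavily than the signal coordinate. Ordinary random decoys leave about a $1/k$ fraction of the coordinates readable.

We instead give the number of decoys a *signed* distribution, taken from a Fejér polynomial. Cancellation reduces the readable fraction to about $1/(mk)$. The signed distribution has total variation up to $3^m$, which the adversary can afford when $m\le c\log T$. Full proofs of both propositions are in Appendices D and E.

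To state the main result, let
$$\mathfrak R(\mathcal L)=\inf_{\text{learner}}\ \sup_{\text{adversary},\ \|u\|\le M}\mathbb E R_T(u),$$
where the learner must satisfy $\mathbb E R_T(0)\le\epsilon$ against every adversary with losses in $\mathcal L$.

**Theorem 4.3.** *Let $1\le q<2$. Then*
$$\mathsf V(\mathcal B_2)\asymp d,\qquad\mathsf V(\mathcal B_q)\asymp\frac d{\log d},\qquad\mathsf V(\mathcal S_k)\asymp k^2\quad\text{for }d\ge k^8 .$$
*If $\lambda=\log(M\sqrt T/\epsilon)$ lies in $[1,T]$, then*
$$\mathfrak R(\mathcal S_k)\asymp M\sqrt{T\big(k\min\{k,\log T\}+\lambda\big)}\qquad\text{for }d\ge k^8,\ T\ge k^{11},$$
$$\mathfrak R(\mathcal B_q)\asymp M\sqrt{T\big(d/\log d+\lambda\big)}\qquad\text{for }T\ge d^2 .$$
*In the same ranges of $d$ and $T$, i.i.d. losses force regret $c\sqrt{D(\mathcal L)T}$ on the unit ball.*

The proof is assembled in Appendix F. These rates have the form that Jacobsen et al. (2026, Conjecture 5.3) propose for $\mathcal B_2$, with $d$ replaced by the effective dimension.

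**The role of precision.** Algorithm 1 uses probes whose entries span $d$ binary scales, and it relies on exact sparsity. Some such sensitivity is unavoidable. By Proposition 4.2(2), corrupting 1-sparse losses by $\gamma$ in $\ell_1$ already forces regret $cM\sqrt{dT/\log(ed/\gamma)}$ for $T\ge d^2$. A dimension-free rate therefore requires corruptions that are exponentially small in $d$. Proposition 2.3 describes the gain that survives corruptions of constant size.

## 5 Future Directions

The sparse upper bounds hold in every dimension, but our matching lower bound requires $d\ge k^8$. We have not optimized this exponent, and we do not know $\mathsf V(\mathcal S_k)$ in the intermediate range. The transition from $d/\log d$ to $d$ as $q\uparrow2$ is also undetermined, since our constants depend on $q$. On the unit ball, a factor $\sqrt{\log T}$ separates our bounds for sparse losses.

## A Proof of Proposition 2.2

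The interpolation formula of Riesz (1914) states that the probabilities in Step 1 sum to one, and that
$$S'(0)=N\,\mathbb E[(-1)^{j+1}S(\tau_j)]$$
for every trigonometric polynomial $S$ of degree at most $N$. Taking $S(\tau)=\sin\tau\cdot F(a\sin^2\tau)$ gives
$$\mathbb E[hF(p)]=F(0)\qquad\text{for every polynomial $F$ of degree less than }m. \tag{1}$$
We also have $h^2/p=N^2/a$. Since $|\sin\tau_j|\ge1/N$, we have $|h|/p\le N^2/a$.

**Norm.** A geometric series gives $\sum_i\operatorname{cut}(2^iy)^2\le4/3$ for every $y$. Hence $\|\hat\ell\|\le2N^2/a\le8m^2/a$.

**Second moment.** Condition on $j$. Let $y_{-i}=y-s_i\ell_i$, which is independent of $(b_i,\varsigma_i)$. On the event $b_i=1$ we have $\varsigma_i2^iy=\ell_i+\varsigma_i2^iy_{-i}$.

Put $\psi(v)=v^2\mathbb 1\{|v|\le2\}$. Since $|\ell_i|\le1$, we have $\operatorname{cut}(\ell_i+v)^2\le2\ell_i^2+2\psi(v)$. Moreover,
$$(1-p)\,\mathbb E\psi(2^iy_{-i})=\mathbb E[(1-b_i)\psi(2^iy)],\qquad\sum_i\psi(2^iy)\le\frac{16}3 .$$
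Using $p\le1/2$, we obtain
$$\mathbb E\sum_ib_i\operatorname{cut}(\varsigma_i2^iy)^2\le p\Big(2+\frac{64}3\Big)\le24p .$$
Thus $\mathbb E\|\hat\ell\|^2\le24N^2/a\le96m^2/a$. Substituting the two choices of $(m,a)$ gives the stated norm and moment bounds.

**Mean.** Let $F_i(p)=\mathbb E[\operatorname{cut}(\ell_i+\varsigma_i2^iy_{-i})\mid p]$, so that $\mathbb E\hat\ell_i=\mathbb E[hF_i(p)]$. If $\ell_i=0$, then $F_i=0$ by the symmetry of $\varsigma_i$. Otherwise let $U=\operatorname{supp}\ell\setminus\{i\}$. Conditioning on the selected subset of $U$ gives
$$F_i(p)=\sum_{A\subseteq U}p^{|A|}(1-p)^{|U|-|A|}c_A,\qquad|c_A|\le1,\quad c_\emptyset=\ell_i ,$$
where the $c_A$ do not depend on $p$. This polynomial has degree less than $k$, and $F_i(0)=\ell_i$. For $m=k$, (1) proves unbiasedness.

Now let $m<k$. On the complex circle $|p|=m/(2k)=16a$ we have $|F_i(p)|\le(1+2|p|)^k\le e^m$. By Cauchy's estimates, $F_i$ differs on $[0,a]$ from its Taylor polynomial of degree $m-1$ by at most
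$$e^m\sum_{r\ge m}16^{-r}\le2\cdot5^{-m}.$$
Applying (1) to the Taylor polynomial and using $|h|\le2m$ gives $|\mathbb E\hat\ell_i-\ell_i|\le4m5^{-m}\le2^{1-m}$. At most $k$ coordinates are biased, which proves the claim. ∎

## B Proof of Proposition 2.3

Set
$$\alpha=\frac{q+2}2,\qquad\rho=\frac2q-1,\qquad J=\Big\lfloor\frac\rho8\log_2d\Big\rfloor,\qquad m=\Big\lceil\frac2\rho\Big\rceil,\qquad n_j=2^{\alpha j}.$$
If $J=0$, then $d\le C$ and sampling a uniform coordinate suffices. So assume $J\ge1$.

Fix a smooth, odd, $2\pi$-periodic function $\phi$ with $\phi(v)=v$ on $[-1,1]$. Write $\phi(v)=\sum_{\omega\ge1}a_\omega\sin(\omega v)$. The coefficients $a_\omega$ decay faster than any power of $\omega$, and $|\phi(v)|\le C\min\{1,|v|\}$.

### B.1 A biased estimator with small second moment

Fix $r\in\{1,\dots,m\}$. Independently for each $j\in\{1,\dots,J\}$, let $z_j$ be the sum of a $\mathrm{Poisson}(rn_j)$ number of independent uniform elements of $\{\pm e_1,\dots,\pm e_d\}$. We call these elements *atoms*. Define the probe and the output by
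$$s=\sum_{j=1}^J2^{-j}z_j,\qquad\hat\ell^{(r)}=\frac d{rJ}\sum_{j=1}^J\frac{z_j}{n_j}\,\phi(2^jy).$$

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with intensity $\Lambda$, it states that
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+\delta_x)\,\Lambda(dx).$$
The analogous identity holds for ordered pairs of distinct points. Below, $v$ and $v'$ are fresh independent atoms.

**Mean.** The formula gives $\mathbb E\hat\ell^{(r)}=\frac dJ\sum_j\mathbb E[v\,\phi(2^jy+\langle v,\ell\rangle)]$. Expanding $\phi$ and using the characteristic function of a compound Poisson variable, we get
$$\mathbb E\hat\ell^{(r)}_i=\frac1J\sum_{j,\omega}a_\omega\sin(\omega\ell_i)\,e^{-r\Psi_{j\omega}(\ell)},\qquad\Psi_{j\omega}(\ell)=\sum_{h=1}^J\frac{n_h}d\sum_{l=1}^d\big(1-\cos(\omega2^{j-h}\ell_l)\big). \tag{2}$$

**Second moment.** Expand $\|\hat\ell^{(r)}\|^2$ over pairs of atoms. The diagonal pairs contribute
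$$\frac{d^2}{rJ^2}\sum_j\frac1{n_j}\,\mathbb E\,\phi\big(2^jy+\langle v,\ell\rangle\big)^2. \tag{3}$$
Write $2^jy=Y_<+Y_\ge$, separating the levels $h<j$ from the levels $h\ge j$. Independent signs satisfy $\mathbb E|\sum_i\varsigma_ic_i|^q\le\sum_i|c_i|^q$ for $q\le2$. Since $q<\alpha<2$, it follows that
$$\mathbb E|Y_<|^q\le\frac rd\sum_{h<j}n_h2^{q(j-h)}\le\frac{Crn_j}d,\qquad\mathbb EY_\ge^2\le\frac rd\sum_{h\ge j}n_h4^{j-h}\le\frac{Crn_j}d .$$
We also have $\mathbb E\langle v,\ell\rangle^2\le1/d$ and
$$\phi\big(2^jy+\langle v,\ell\rangle\big)^2\le C\big(|Y_<|^q+Y_\ge^2+\langle v,\ell\rangle^2\big).$$
So (3) is at most $Cd/J$.

The pairs of distinct atoms contribute
$$\frac{d^2}{J^2}\sum_{j,h}\mathbb E\big[\langle v,v'\rangle\,\phi(2^jy')\,\phi(2^hy')\big],\qquad y'=y+2^{-j}\langle v,\ell\rangle+2^{-h}\langle v',\ell\rangle .$$
The inner product vanishes unless $v'=\pm v$, an event of probability $1/d$. Conditionally on that event, $\mathbb E(y')^2\le Cr/d$. Using $|\phi(t)|\le C|t|$, the contribution is at most $Cr4^J\le Cd^{1/4}$. Altogether,
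$$\mathbb E\|\hat\ell^{(r)}\|^2\le Cd/\log d. \tag{4}$$

### B.2 Removing the bias exactly

Let $c_r=(-1)^{r-1}\binom mr$. From (2) and $\ell_i=\phi(\ell_i)$ we obtain
$$\ell=\sum_{r=1}^mc_r\,\mathbb E\hat\ell^{(r)}+b(\ell),\qquad b_i(\ell)=\frac1J\sum_{j,\omega}a_\omega\sin(\omega\ell_i)\big(1-e^{-\Psi_{j\omega}(\ell)}\big)^m. \tag{5}$$
We will show that $b(\ell)$ has a bounded unbiased estimator.

Let $\mathcal A$ be the space of functions on $\mathcal B_q$ of the form $\sum_n\zeta_ne^{\mathrm i\langle\xi_n,\ell\rangle}$, where $\xi_n\in\mathbb R^d$ and $\sum_n|\zeta_n|<\infty$. Its norm is the infimum of $\sum_n|\zeta_n|$ over all representations. It is a Banach algebra, being a quotient of the convolution algebra $\ell^1(\mathbb R^d)$. We use two facts about it:

- The characteristic function of a discrete distribution has norm at most $1$.
- Let $q'$ be the conjugate exponent of $q$, and let $C_0=\sum_\omega|a_\omega|\ge1$. On $\mathcal B_q$ we have $\langle\xi,\ell\rangle=\|\xi\|_{q'}\,\phi(\langle\xi,\ell\rangle/\|\xi\|_{q'})$, so $\|\langle\xi,\cdot\rangle\|_{\mathcal A}\le C_0\|\xi\|_{q'}$.

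We also use Markov's inequality: a polynomial $H$ of degree at most $n$ satisfies $\max_{[0,1]}\|H'\|\le2n^2\max_{[0,1]}\|H\|$. By the Hahn–Banach theorem, it holds for coefficients in any normed space.

**Lemma B.1.** *For $t\ge0$, $\big\|\sum_l(1-\cos t\ell_l)\big\|_{\mathcal A}\le C(1+t)^2d^{1-\rho}$.*

*Proof.* Let $\xi$ have independent coordinates, equal to $\pm t$ with probability $\tau/2$ each and to $0$ otherwise. The $\mathcal A$-valued polynomial
$$H(\tau)=\mathbb Ee^{\mathrm i\langle\xi,\ell\rangle}=\prod_l\big(1-\tau(1-\cos t\ell_l)\big)$$
has norm at most $1$ on $[0,1]$. The function in the lemma is $-H'(0)$.

Write $H=\sum_nH_n$ with $H_n(\tau)=\mathrm i^n\,\mathbb E\langle\xi,\ell\rangle^n/n!$. Each monomial of $\langle\xi,\ell\rangle^n$ involves at most $n$ coordinates, so $H_n$ has degree at most $n$ in $\tau$. Also $\|H_n(\tau)\|_{\mathcal A}\le R^n/n!$, where $R=C_0(1+t)d^{1/q'}$.

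For $n>N:=\lceil6R\rceil$ this bound is at most $2^{-n}$. Hence $\sum_{n\le N}H_n$ has norm at most $2$ on $[0,1]$. Apply Markov's inequality to this sum and to each later term. The series of derivatives converges uniformly, and
$$\|H'(0)\|_{\mathcal A}\le4N^2+\sum_{n>N}2n^22^{-n}\le CR^2 .$$
The lemma follows because $2/q'=1-\rho$. ∎

By the lemma, $\|\Psi_{j\omega}\|_{\mathcal A}\le C\omega^216^Jd^{-\rho}\le C\omega^2d^{-\rho/2}$. For $t\ge0$, the function $e^{-t\Psi_{j\omega}}$ is the characteristic function of a discrete distribution. The identity $1-e^{-\Psi}=\int_0^1\Psi e^{-t\Psi}dt$ therefore gives $\|1-e^{-\Psi_{j\omega}}\|_{\mathcal A}\le\|\Psi_{j\omega}\|_{\mathcal A}$. Consequently,
$$\|b_i\|_{\mathcal A}\le\sum_\omega|a_\omega|\big(C\omega^2d^{-\rho/2}\big)^m\le C/d .$$

We can thus write $b_i(\ell)=\sum_n\zeta_{in}e^{\mathrm i\langle\xi_{in},\ell\rangle}$ with $Z:=\sum_{i,n}|\zeta_{in}|\le C$. Draw $(i,n)$ with probability $|\zeta_{in}|/Z$, use the probe $\xi_{in}$, and output
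$$Z\operatorname{Re}\big(\zeta_{in}e^{\mathrm iy}/|\zeta_{in}|\big)\,e_i .$$
This output has mean $b(\ell)$ and norm at most $C$.

Finally, choose one of the $m+1$ terms in (5) uniformly at random. Run its estimator, and multiply the output by $m+1$ times the coefficient of that term. The result uses one probe and is unbiased. By (4), its second moment is at most $Cd/\log d$. ∎

## C Proofs of Proposition 2.4 and Theorem 3.2

**Proposition 2.4.** McMahan and Orabona (2014) give a one-dimensional algorithm whose outputs $v_t$ satisfy, for all inputs $|c_t|\le2$ and all $r\ge0$,
$$\sum_tc_t(v_t-r)\le\epsilon/2+\Gamma(r),\qquad\Gamma(r)=Cr\sqrt{T\log(e+r\sqrt T/\epsilon)} .$$
Run it alongside projected gradient descent on the unit ball, with iterates $z_t$, gradients $g_t$, initial point $0$ and step size $(2VT)^{-1/2}$. In each round, toss a fair coin.

- On heads, play $2v_tz_t$, or $\frac\epsilon{2T}z_t$ if $v_t=0$. Set $c_t=2\langle\ell_t,z_t\rangle$ and $g_t=0$.
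- On tails, draw a probe $s$ and play $\frac\epsilon{2T}\frac s{1+\|s\|}$. Set $c_t=0$ and $g_t=2\hat\ell_t$.

In both cases the required quantities can be computed from the observation. On every path and for every $r\ge0$,
$$\sum_t\langle\ell_t,w_t\rangle\le\epsilon+\Gamma(r)+r\sum_tc_t .$$
Taking $r=0$ gives $R_T(0)\le\epsilon$.

Next, $\mathbb Ec_t=\mathbb E\langle\ell_t,z_t\rangle$ and $\mathbb E\|g_t\|^2\le2V$. For a fixed unit vector $z$, the gradient descent bound gives
$$\mathbb E\sum_t\langle\ell_t,z_t-z\rangle\le\mathbb E\sum_t\langle g_t,z_t-z\rangle+2\beta T\le\sqrt{2VT}+2\beta T .$$
Taking $r=\|u\|$ and $z=u/\|u\|$ completes the proof. ∎

**Theorem 3.2(1).** For $\|g_t\|\le L$, the dynamic algorithm of Jacobsen and Cutkosky (2022), run with parameter $\epsilon/L$, outputs iterates $x_t$ with
$$\sum_t\langle g_t,x_t-u_t\rangle=\widetilde O\Big(\epsilon+L(M+P_T)+\sqrt{(M+P_T)\textstyle\sum_t\|g_t\|^2\|u_t\|}\Big).$$
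With probability $1/2$, play $2x_t$ and set $g_t=0$. Otherwise play the probe of Proposition 2.2(1) and set $g_t=2\hat\ell_t$. The probe is centered, so the action has conditional mean $x_t$. The gradient $g_t$ has conditional mean $\ell_t$. Take $L=32k^2$ and apply Jensen's inequality with $\mathbb E\|g_t\|^2\le384k^2$. ∎

**Theorem 3.2(2).** Write $D=D(\mathcal S_k)$. If $D\log T>T$, always play $0$. Otherwise use the estimator from the proof of Theorem 3.1. It has $V\le CD$, $\|\hat\ell\|\le CD$ and $\beta\le2/T$. Its probe is centered and lies in the unit ball.

We insert this estimator into the scheme of Bubeck et al. (2012). Let
$$\eta=\max\big\{2\sup\|\hat\ell\|,\sqrt{DT/\log T}\big\},\qquad\Phi(x)=\|x\|-\eta\log(1+\|x\|/\eta).$$
In round $t$, put $x=\sum_{t'<t}g_{t'}$ and $\delta=\eta/(\eta+\|x\|)$. With probability $\delta$, play the probe and set $g_t=\hat\ell_t/\delta$. Otherwise play $-x/\|x\|$ and set $g_t=0$. The mean action is $z_t=-\nabla\Phi(x)$.

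We have $\nabla^2\Phi(x')\preceq I_d/(\eta+\|x'\|)$ for all $x'$, and $\|g_t\|\le(\eta+\|x\|)/2$. Hence
$$\Phi(x+g_t)-\Phi(x)+\langle g_t,z_t\rangle\le\frac{\|g_t\|^2}{\eta+\|x\|},$$
and the right side has conditional mean at most $V/\eta$. Sum over $t$ and use $\Phi(x)\ge(1-1/T)\|x\|-\eta\log T$. This gives
$$\mathbb ER_T(u)\le1+\eta\log T+TV/\eta+2\beta T\le C\sqrt{DT\log T}.\qquad∎$$

## D Proof of Proposition 4.1

**Second moment.** Consider a $(V,0)$-estimator. For a fixed seed, let $s$ be its probe and $f(y)$ its output. Unbiasedness and the Cauchy–Schwarz inequality give
$$n=\sum_{i\le n}\int\ell_i\,d\nu_i=\mathbb E\sum_{i\le n}\int f_i\,d\nu_i^s\le\mathbb E\sum_{i\le n}\|f_i\|_{L^2(\mu^s)}\,\chi_s(\nu_i)\le\sqrt{VI}.$$

**Regret.** Assume $B<\infty$, and set $\Delta=\min\{\sqrt{n/(32TI)},\,1/(4B)\}$. Draw $\theta$ uniformly from $\{\pm1\}^n$, viewed as a vector in $\mathbb R^d$. In round $t$, the adversary samples
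$$\ell_t\sim\mu+\Delta\sum_i(\theta_i-\bar\theta_{t,i})\,\nu_i,\qquad\bar\theta_t=\mathbb E\big[\theta\mid(w_{t'},y_{t'})_{t'<t}\big]. \tag{6}$$
The posterior means are defined recursively and are functions of past actions and observations. The measure in (6) has total mass one, mean $\Delta(\theta-\bar\theta_t)$, and a density in $[1/2,3/2]$ with respect to $\mu$.

Given the past actions and observations, $w_t$ is independent of $(\theta,\ell_t)$. Hence $\mathbb E\langle\ell_t,w_t\rangle=0$, however large the action is. For $u_\theta=-M\theta/\sqrt n$, it follows that
$$\mathbb ER_T(u_\theta)=\frac{M\Delta}{\sqrt n}\sum_t\big(n-\mathbb E\|\bar\theta_t\|^2\big). \tag{7}$$

Let $\mathbb P_\theta$ be the law of all actions and observations given $\theta$, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Conditioning on the whole history and on the other coordinates of $\theta$ can only increase the second moment of the posterior mean of $\theta_i$. For fixed other coordinates, let $p_\pm$ be the two densities of the history. That second moment is then
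$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2,$$
which is at most the KL divergence in either order. Therefore $\mathbb E\bar\theta_{t,i}^2$ is at most the average over $\theta$ of $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})$.

Given the past and $w_t$, the two laws of $y_t$ differ by $\pm2\Delta\nu_i^{w_t}$, and both dominate $\mu^{w_t}/2$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $8\Delta^2\chi_{w_t}(\nu_i)^2$. Apply the chain rule under $\mathbb P_\theta$ and sum over $i$ to get
$$\mathbb E\|\bar\theta_t\|^2\le8\Delta^2TI\le n/4 .$$
So (7) is at least $\frac34M\Delta\sqrt n\,T$. Some value of $\theta$ attains at least this average. Fixing that value fixes both the adversary and the comparator.

On the unit ball, use the i.i.d. law $\mu+\Delta\sum_i\theta_i\nu_i$ in place of (6). The same argument gives $\mathbb E\|\bar\theta_t\|^2\le n/4$. Then $\mathbb E\langle\ell_t,w_t\rangle\ge-\Delta\,\mathbb E\|\bar\theta_t\|\ge-\Delta\sqrt n/2$. The average regret against $-\theta/\sqrt n$ is therefore at least $\Delta\sqrt n\,T/2$. ∎

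## E Proof of Proposition 4.2

### E.1 The Euclidean ball

Let $\mu$ have density $\prod_i\sqrt d\cos^2(\pi\sqrt d\,\ell_i/2)$ on $[-d^{-1/2},d^{-1/2}]^d$, and let $\nu_i=-\partial_i\mu$. Integration by parts gives the conditions on mass and mean. The Fisher information matrix of $\mu$ is $\pi^2d\,I_d$.

The sum $\sum_i\chi_x(\partial_i\mu)^2$ does not depend on the orthonormal basis, so choose one whose first vector is parallel to $x$. The derivatives orthogonal to $x$ have image zero. By Jensen's inequality, the remaining derivative contributes at most $\pi^2d$. ∎

### E.2 Approximately sparse losses

For $z\in\{\pm e_1,\dots,\pm e_d\}$, let $\mu_z$ be the law of $\frac12(\xi z+\zeta)$. Here $\xi$ is uniform on $[0,1]$, and $\zeta$ is independent and uniform on $[-\gamma/d,\gamma/d]^d$. Put
$$\mu=\frac1{2d}\sum_z\mu_z,\qquad\nu_i=2(\mu_{e_i}-\mu_{-e_i}).$$
The conditions on support, mass and mean hold, as does $\sum_i|\nu_i|\le4d\mu$. It remains to bound $I$.

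The action $x=0$ contributes nothing, so normalize $\|x\|_\infty=1$. The density $f$ of $\langle x,\zeta\rangle$ is even, nonincreasing on $[0,\infty)$, supported in $[-1,1]$, and bounded by $d/(2\gamma)$. Let $a=\langle x,z\rangle\in[-1,1]$. Under $\mu_z$, the variable $2\langle x,\ell\rangle$ has density
$$p_z(v)=\int_0^1f(v-\xi a)\,d\xi ,$$
which is supported in $[-2,2]$.

Let $v>0$. If $a\ge v$, then $p_z(v)\le1/a\le1/v$. If $a<v$, then $f(v-\xi a)\le f((1-\xi)v)$, so $p_z(v)\le1/(2v)$. Negative $v$ is symmetric. Hence $p_z(v)\le\min\{d/(2\gamma),1/|v|\}$, and
$$\sum_i\chi_x(\nu_i)^2=\int\frac{4\sum_i(p_{e_i}-p_{-e_i})^2}{(2d)^{-1}\sum_zp_z}\le8d\int\max_zp_z\le16d\log(ed/\gamma).\qquad∎$$

### E.3 Sparse losses

**The polynomial.** Let $Q_j$ be the Chebyshev polynomials of the first kind, and define the Fejér polynomial
$$G(z)=\frac1{m^2}\sum_{a,b=1}^mQ_{|a-b|}(z)=\frac{1-Q_m(z)}{m^2(1-z)} .$$
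Set $r=\lfloor(k-1)/m\rfloor$ and $F(z)=z^rG(z^r)=\sum_jc_jz^j$. Then $\deg F\le k-1$ and $F(1)=1$. By the Chebyshev recurrence, the absolute values of the coefficients of $Q_j$ sum to at most $3^j$. Hence $\sum_j|c_j|\le3^m$.

On $[0,1]$ we have $1-z^r\ge r(1-z)z^r$. Since $m^2r\ge mk/4$, it follows that
$$0\le F(z)\le\min\Big\{1,\frac8{mk(1-z)}\Big\},\qquad|F'(z)|\le2k^2\qquad(0\le z\le1). \tag{8}$$
The bound on $F'$ is Markov's inequality.

**The measures.** We work in the first $n$ coordinates and use three ingredients.

- *Signal.* Let $\sigma$ be the signed density $16\operatorname{sign}(v)\mathbb 1\{|v|\le1/4\}$. It has mass $0$, first moment $1$ and total variation $8$. Let $\sigma_i$ be its image under $v\mapsto ve_i$.
- *Decoy.* Let $\kappa$ be the law of $\zeta e_\iota$, where $\iota$ is uniform on $\{1,\dots,n\}$ and $\zeta$ is independent with the symmetric triangular law on $[-\frac1{4k},\frac1{4k}]$. The characteristic function of $\zeta$ is $K(\omega)=\big(\frac{\sin(\omega/8k)}{\omega/8k}\big)^2\in[0,1]$.
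- *Background.* Let $\mu_0$ be the law of $\xi e_\iota$, where $\xi$ is independent and uniform on $[-1,1]$.

Writing $*$ for convolution, define
$$\nu_i=\sigma_i*\sum_jc_j\kappa^{*j},\qquad\mu_1=\frac{\sum_i|\sigma_i|*\sum_j|c_j|\kappa^{*j}}{8n\sum_j|c_j|},\qquad\mu=\frac{\mu_0+\mu_1}2 .$$
All these measures are supported on $\mathcal S_k$, and $\mu$ is a symmetric probability measure. Each $\nu_i$ has mass zero and mean $F(1)e_i=e_i$. Also $\sum_i|\nu_i|\le16n3^m\mu$. It remains to bound $I$.

**A local $L^2$ bound.** Fix $x$, and relabel the coordinates so that $|x_1|\ge\dots\ge|x_n|$. If $x_i=0$, then $\nu_i^x=0$, so we need only treat indices with $x_i\ne0$. Group these indices into classes according to $\lfloor\log_2|x_j|\rfloor$, and let $N_j$ be the size of the class of $j$.

On the interval $|y|\le|x_j|/2$, the background alone gives $\mu^x$ a density of at least $N_j/(8n|x_j|)$. For a signed density $f$, let $\chi(f)$ be the $L^2(\mu^x)$ norm of its derivative with respect to $\mu^x$. If $f$ is supported in that interval and has Fourier transform $\widehat f$, then Plancherel's theorem gives
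$$\chi(f)^2\le\frac{Cn|x_j|}{N_j}\int|\widehat f(\omega)|^2\,d\omega. \tag{9}$$

**Splitting by the most heavily weighted decoy.** Let
$$\varphi_j(\omega)=\frac1n\sum_{l=j}^nK(\omega x_l)\in\Big[0,\,1-\frac{j-1}n\Big].$$
This is the Fourier transform of a subprobability measure supported in $|y|\le|x_j|/(4k)$. The Fourier transform of $\nu_i^x$ is $\widehat\sigma(\omega x_i)F(\varphi_1(\omega))$. By telescoping, $\nu_i^x$ has density $f_i+\sum_{j<i}f_{ij}$, where
$$\widehat f_i=\widehat\sigma(\omega x_i)\,F(\varphi_i),\qquad\widehat f_{ij}=\widehat\sigma(\omega x_i)\,\big(F(\varphi_j)-F(\varphi_{j+1})\big).$$
Since $\deg F<k$, the function $f_i$ is supported in $|y|\le|x_i|/2$. Likewise, $f_{ij}$ is supported in $|y|\le|x_j|/2$.

**The terms $f_i$.** We have $\int|\widehat\sigma(\omega x_i)|^2d\omega\le C/|x_i|$. By (8) and (9),
$$\sum_i\chi(f_i)^2\le Cn\Big(1+\sum_{i\ge2}\min\Big\{1,\frac{8n}{mk(i-1)}\Big\}^2\Big)\le C\Big(n+\frac{n^2}{mk}\Big).$$

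**The terms $f_{ij}$.** We have $|\widehat\sigma(\omega)|\le8\min\{1,|\omega|\}$. By (8), we also have $|F(\varphi_j)-F(\varphi_{j+1})|\le2k^2K(\omega x_j)/n$. Since $\int K^2\le Ck$ and $\int\omega^2K^2\le Ck^3$,
$$\int|\widehat f_{ij}|^2\le\frac{Ck^5}{n^2|x_j|}\min\Big\{1,\frac{k|x_i|}{|x_j|}\Big\}^2 .$$
Using (9) and $N_j\le n$, we get
$$\chi(f_{ij})\le\frac{Ck^{5/2}}{N_j}\min\Big\{1,\frac{k|x_i|}{|x_j|}\Big\}.$$
If the class of $j$ lies $h\ge0$ steps above the class of $i$, then $|x_i|/|x_j|\le2^{1-h}$. Summing within a class cancels the factor $1/N_j$, so
$$\sum_{j<i}\chi(f_{ij})\le Ck^{5/2}\sum_{h\ge0}\min\{1,k2^{1-h}\}\le Ck^{5/2}\log(2k)\le Ck^3 .$$

The triangle inequality now gives
$$\sum_i\chi_x(\nu_i)^2\le C\Big(\frac{n^2}{mk}+nk^6\Big)\le\frac{Cn^2}{mk},$$
where the last step uses $n=k^8$ and $m<k$. ∎

## F Proof of Theorem 4.3

**Second moments.** The upper bounds come from uniform coordinate sampling and from Propositions 2.2 and 2.3. For the lower bounds, apply Proposition 4.1 to the three families of Proposition 4.2, with $\gamma=1$ and $m=k-1$. The second family lies in $\mathcal B_1\subseteq\mathcal B_q$. For $k=1$, use the second family in dimension one, both here and below.

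**Regret upper bounds.** These follow from Theorem 3.1, since $\lambda\ge1$ implies $\epsilon\le M\sqrt T$.

**The dimension term.** For $\mathcal B_q$, Proposition 4.1 gives the lower bound $cM\min\{\sqrt{dT/\log(ed)},\,T/\sqrt d\}$. This is at least $cM\sqrt{dT/\log d}$ when $T\ge d^2$.

For $\mathcal S_k$ with $k\ge2$, take $m=\min\{k-1,\lceil\frac1{22}\log_3T\rceil\}$, so that $m\asymp\min\{k,\log T\}$. Proposition 4.1 gives the lower bound
$$cM\min\Big\{\sqrt{mkT},\ \frac T{k^43^m}\Big\}.$$
If $T\ge k^{11}$, then $k^53^m\le3\sqrt T$. The second term is then at least $k\sqrt T/3\ge\sqrt{mkT}/3$.

In both cases $\mathfrak R(\mathcal L)\ge cM\sqrt{D(\mathcal L)T}$. The statement for the unit ball follows in the same way.

**The scale term.** We use a one-dimensional argument in the spirit of Streeter and McMahan (2012). Consider the fixed loss sequences $\ell_t=\varsigma_te_1$ with $\varsigma\in\{\pm1\}^T$, and let $X(\varsigma)=-\mathbb E\sum_t\langle\ell_t,w_t\rangle$. The risk constraint gives $X\ge-\epsilon$, and $X$ has mean zero under uniform signs.

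For $1\le\lambda\le T$, uniform signs satisfy $\mathbb P\big(\sum_t\varsigma_t\ge c\sqrt{\lambda T}\big)\ge ce^{-\lambda}$ (Montgomery-Smith, 1990). Some sequence in this event therefore has $X\le\epsilon e^\lambda/c=M\sqrt T/c$. On that sequence, the expected regret against $-Me_1$ is at least
$$M\sqrt T\big(c\sqrt\lambda-1/c\big).$$
This is of order $M\sqrt{\lambda T}$ once $\lambda$ exceeds a constant. For smaller $\lambda$, the dimension term already has at least that order. Taking the larger of the two lower bounds completes the proof. ∎
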